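# Sharp step counts for a finite steps algorithm for conic feasibility problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Ait Rami, Helmke and Moore showed that alternating projections between a shifted solid cone and a second convex cone reach a strictly feasible point in $O(D^2)$ steps, where $D$ is the initial distance to the intersection. We determine when this bound can be improved, and by how much. Fix a closed convex solid cone, other than a half-space or the whole space, in a Hilbert space of dimension at least three. Fix the shift, start at the vertex of the shifted cone, and take the worst case over the second cone. We find the exact order of the number of steps and show that it has a gap. If the cone is circular and the shift lies on its axis, one cycle of two projections suffices. In every other case the order lies between $D^{3/2}$ and $D^2$, and hyperplanes attain it. We characterize all orders that occur. For linear matrix inequalities of size at least three the order is $D^2$ for every shift. For the $p$-norm cone with axial shift, $1\le p<\infty$, $p\ne2$, it is $D^{\max(3/2,\,2/p)}$.

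**Keywords** Convex feasibility · Alternating projections · Finite termination · Lower bounds · Linear matrix inequality · Modulus of smoothness

## 1 Introduction

Alternating projections usually converge only in the limit. Ait Rami et al. (2007) observed that for cones a translation makes the method finite. Consider the problem

$$\text{Find } x\in\operatorname{int}\mathcal C_1\cap\mathcal C_2, \tag{1}$$

where $\mathcal C_1$ and $\mathcal C_2$ are closed convex cones in a Hilbert space. Their algorithm fixes $e\in\operatorname{int}\mathcal C_1$, projects alternately onto $\mathcal C_1+e$ and $\mathcal C_2$, and stops when an iterate solves (1). They bound the number of steps by a multiple of $D^2$, where $D$ is the distance from the starting point to $(\mathcal C_1+e)\cap\mathcal C_2$. The method is applied to linear matrix inequalities (LMIs) there and in Orsi et al. (2003).

In applications the cone $\mathcal C_1$ is fixed, the shift is chosen by the user, and the data enter through $\mathcal C_2$. One would therefore like to know for which cones the exponent $2$ can be lowered, and whether a good shift helps. We answer both questions for the start $x_0=e$. For a self-dual cone this gives the same iterates as $x_0=0$.

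Let $N(D)$ be the largest number of cycles over all cones $\mathcal C_2$ with initial distance at most $D$. Assume that the dimension is at least three and that $\mathcal C_1$ is neither a half-space nor the whole space. Our main result is the following alternative.

- If $\mathcal C_1$ is a circular cone with axis $e$, then $N(D)=1$.
- Otherwise $N(D)$ has the order of $D/\rho^{-1}(1/D)$, where $\rho$ is an explicit modulus of smoothness of the pair $(\mathcal C_1,e)$. This order is at least $D^{3/2}$, and it is attained with $\mathcal C_2$ a hyperplane.

In the second case the possible orders are exactly those of the functions $g$ for which $g(D)/D^{3/2}$ is nondecreasing and $g(D)/D^2$ is nonincreasing. Each of them occurs in $\mathbb R^3$. In finite dimension, $N(D)=o(D^2)$ if and only if the boundary of $\mathcal C_1$ is differentiable away from the origin. The upper bounds hold for every fixed starting point. Some restriction on the start is necessary, since for unrestricted starting points we show that the exponent is $2$ for every cone.

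We are not aware of an earlier improvement of the exponent for this algorithm, or of a lower bound for each individual cone. Bui et al. (2021) and Behling et al. (2021) give conditions for finite convergence of alternating projections, in particular between disjoint sets. Drusvyatskiy et al. (2017) and Ochiai et al. (2021) obtain asymptotic rates for degenerate intersections. Luner and Grimmer (2024) study how smoothness of a set affects methods based on separating hyperplanes. For linear separability, Kornowski and Shamir (2024) show that the quadratic bound of the perceptron is optimal among deterministic methods with a one-sided oracle in high dimension, while faster methods exist with two-sided access (Soheili and Peña 2012, Karmarkar et al. 2026). Our lower bounds are of a different kind. They concern one algorithm, and they hold for every single cone.

Several ideas in the proofs have classical sources. The upper bound refines the perceptron argument of Novikoff (1962). The gap at $3/2$ is an analogue of the fact that no norm has a modulus of smoothness of smaller order than $t^2$ (Nordlander 1960, Lindenstrauss 1963). The description of all orders is modeled on the study of such moduli by Figiel (1976). These results do not apply directly, because $\rho$ tests a function only in the direction of its own gradient. It is thus a finite difference version of the infinity Laplacian. We analyze it with the envelope of Moreau (1965), whose relation to that operator appears in Juutinen and Saksman (2007). The threshold $p=4/3$ that we find for $p$-norm cones is the exponent of the singular solution of Aronsson (1984).

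The paper is organized as follows. Section 2 contains the two-sided bound and the classification. Section 3 treats LMIs and $p$-norm cones. Section 4 extends the analysis to general convex sets and to distant starting points, and Sect. 5 concludes.

**Notation.** $\mathcal H$ is a real Hilbert space of dimension at least three, possibly infinite. $\mathcal P_{\mathcal S}$ is the metric projection onto a closed convex set $\mathcal S$. The dual of a cone $\mathcal C$ is $\mathcal C^*=\{v\mid\langle v,x\rangle\ge0\ \ \forall x\in\mathcal C\}$. $\mathcal S_n^+$ is the cone of positive semidefinite $n\times n$ matrices, with the trace inner product. We write $f\asymp g$ if $f/g$ stays between two positive constants as $D\to\infty$, or as $t\to0$. These constants, and those in $O(\cdot)$, may depend on $\mathcal C_1$ and $e$.

## 2 General approach

### 2.1 Preliminaries

We use the nonexpansiveness of metric projections and the following result of Moreau (1965).

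**Theorem 2.1** *Let $\mathcal C$ be a closed convex cone. Then $u=\mathcal P_{\mathcal C}(x)$ if and only if $u\in\mathcal C$, $u-x\in\mathcal C^*$ and $\langle u,u-x\rangle=0$. In that case $\|x\|^2=\|u\|^2+\|u-x\|^2$.*

Throughout, $\mathcal C_1\neq\mathcal H$ is a closed convex cone and $e$ is an interior point of it. Multiplying $e$ and the starting point by a positive number only rescales the iterates, so we assume $\|e\|=1$. The closed convex cone $\mathcal C_2$ is always assumed to meet $\operatorname{int}\mathcal C_1$. By scaling, it then meets $\mathcal C_1+e$.

**Algorithm 2.1** (Ait Rami et al. 2007)

- Initialization: choose $x_0\in\mathcal H$, and put $x_1=\mathcal P_{\mathcal C_1+e}(x_0)$ and $k=1$.
- Step 1: put $y_k=\mathcal P_{\mathcal C_2}(x_k)$. If $y_k\in\operatorname{int}\mathcal C_1$, stop.
- Step 2: put $x_{k+1}=\mathcal P_{\mathcal C_1+e}(y_k)$, increase $k$ by one and return to Step 1.

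Let $N(\mathcal C_2,x_0)$ be the final value of $k$. The number of projections is twice this number of cycles. We study

$$N(D)=\sup\big\{N(\mathcal C_2,e)\ \big|\ \operatorname{dist}\big(e,(\mathcal C_1+e)\cap\mathcal C_2\big)\le D\big\}.$$

### 2.2 Convex cones

We first write $\mathcal C_1$ as an epigraph over $\mathcal E=e^\perp$. Put

$$\Lambda=\{v\in\mathcal C_1^*\mid\langle v,e\rangle=1\},\qquad\mathcal B=e-\Lambda\subset\mathcal E,\qquad\kappa=\sup_{v\in\Lambda}\|v\|.$$

Since $e$ is interior, $\Lambda$ is a nonempty bounded closed convex set that generates $\mathcal C_1^*$. For $v=e-\xi\in\Lambda$ we have $1\le\|v\|^2=1+\|\xi\|^2\le\kappa^2$. For $w\in\mathcal E$ and $\tau\in\mathbb R$ define

$$\psi(w)=\max_{\xi\in\mathcal B}\langle\xi,w\rangle,\qquad\lambda(w+\tau e)=\tau-\psi(w)=\min_{v\in\Lambda}\langle v,w+\tau e\rangle.$$

Then $\mathcal C_1=\{\lambda\ge0\}$, $\operatorname{int}\mathcal C_1=\{\lambda>0\}$ and $\mathcal C_1+e=\{\lambda\ge1\}$. The function $\lambda$ is $\kappa$-Lipschitz. It is the generalized smallest eigenvalue used by Renegar (2016).

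The subdifferential of $\psi$ is $\partial\psi(w)=\{\xi\in\mathcal B\mid\langle\xi,w\rangle=\psi(w)\}$. Hence $u\in\mathcal C_1$ and $v\in\Lambda$ are orthogonal exactly when

$$u=w+\psi(w)e,\qquad v=e-\xi,\qquad\xi\in\partial\psi(w), \tag{2}$$

for some $w\in\mathcal E$. In this case $\|w\|\le\|u\|\le\kappa\|w\|$.

**Definition 2.1** *For $\xi\in\partial\psi(w)$ and $t\ge0$ let*

$$r(w,\xi,t)=\psi(w+t\xi)-\psi(w)-t\|\xi\|^2.$$

*The* modulus *of $(\mathcal C_1,e)$ and the associated* radius *are*

$$\rho(t)=\sup\{r(w,\xi,t)\mid\|w\|=1,\ \xi\in\partial\psi(w)\},\qquad R(D)=\min\{s\ge1\mid\rho(1/s)\le1/D\}.$$

At a point where $\psi$ is twice differentiable, $r=\frac{t^2}{2}\langle\nabla^2\psi\,\nabla\psi,\nabla\psi\rangle+o(t^2)$. The inner product here is the infinity Laplacian of $\psi$.

**Lemma 2.1** *The following properties hold.*

(a) *$r(w,\xi,t)$ and $\rho(t)$ are convex nondecreasing functions of $t$ with values in $[0,\kappa^2t/4]$.*

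(b) *For $\sigma>0$, the number $r(\sigma w,\xi,t)$ equals $\sigma\,r(w,\xi,t/\sigma)$ and is nonincreasing in $\sigma$. In particular $r(w,\xi,t)\le\sigma\rho(t/\sigma)$ whenever $\|w\|\ge\sigma$.*

(c) *$R$ is nondecreasing, $R(D)\le\max(1,\kappa^2D/4)$, and $R(\beta D)\le\beta R(D)$ for $\beta\ge1$.*

*Proof* We have

$$r(w,\xi,t)=\max_{\eta\in\mathcal B}\big\{t\langle\eta-\xi,\xi\rangle-\langle\xi-\eta,w\rangle\big\}. \tag{3}$$

Here $\langle\xi-\eta,w\rangle\ge0$ and $\langle\eta-\xi,\xi\rangle\le\|\eta\|^2/4$, and the choice $\eta=\xi$ gives zero. This proves (a) and (b). Part (c) follows from (a), since convexity gives $\rho(t/\beta)\le\rho(t)/\beta$. □

The next lemma links the modulus to the stopping test.

**Lemma 2.2** *Let $u,v$ be as in (2), let $c\ge0$ and put $y=e+u-cv$. Then $\mathcal P_{\mathcal C_1+e}(y)=e+u$ and*

$$\lambda(y)=\langle v,y\rangle-r(w,\xi,c). \tag{4}$$

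*Every $y\notin\mathcal C_1+e$ has this form with $c>0$.*

*Proof* The first and last claims are Theorem 2.1 applied to $y-e$. Since $y=(w+c\xi)+(1+\psi(w)-c)e$, we get

$$\lambda(y)=1+\psi(w)-c-\psi(w+c\xi)=1-c\|v\|^2-r(w,\xi,c).$$

Finally $\langle v,y\rangle=1-c\|v\|^2$. □

### 2.3 Conic feasibility problem

We begin with the upper bound. The iterates advance in the direction of a solution at a speed of order at least $1/D$. On the other hand, (4) shows that infeasible iterates far from the origin can move outwards only slowly.

**Theorem 2.2** *For $x_0\in\mathcal H$ put $A=1+\|x_0\|$ and $Z=A+\operatorname{dist}(x_0,(\mathcal C_1+e)\cap\mathcal C_2)$. Then*

$$N(\mathcal C_2,x_0)\le1+12\kappa^3A\,Z\,R(Z).$$

*Proof* Suppose that $y_1,\dots,y_n\notin\operatorname{int}\mathcal C_1$. By Lemma 2.2 we can write $x_{k+1}=e+u_k=y_k+c_kv_k$ for $k\le n$, with $u_k,v_k,w_k,\xi_k$ related by (2).

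We have $\|x_1\|\le\|x_0\|+\|\mathcal P_{\mathcal C_1+e}(0)\|\le A$. The step lengths of alternating projections do not increase, so

$$c_k\le\|x_{k+1}-y_k\|\le\|x_k-y_k\|\le\|x_1-y_1\|\le A.$$

Also $1\le\lambda(x_{k+1})-\lambda(y_k)\le\kappa^2c_k$. Therefore $\Sigma:=c_1+\dots+c_n\ge n/\kappa^2$.

Choose $z\in(\mathcal C_1+e)\cap\mathcal C_2$ with $\|z\|\le Z$. Then $\langle y_k-x_k,z\rangle\ge0$ by Theorem 2.1, and $\langle v_k,z\rangle\ge1$. Summing gives $\langle x_{n+1},z\rangle\ge\langle x_1,z\rangle+\Sigma$, and so

$$\|x_{n+1}\|\ge\Sigma/Z-A. \tag{5}$$

Since $\lambda(y_k)\le0$, identity (4) gives $\langle v_k,y_k\rangle\le r(w_k,\xi_k,c_k)$. Using Theorem 2.1 again,

$$\begin{aligned}\|x_{k+1}\|^2&=\|y_k\|^2+\|x_{k+1}-y_k\|^2+2c_k\langle v_k,y_k\rangle\\&\le\|y_k\|^2+\|x_k-y_k\|^2+2c_k\,r(w_k,\xi_k,c_k)\\&=\|x_k\|^2+2c_k\,r(w_k,\xi_k,c_k).\end{aligned}$$

Put $s=4R(Z)$, so that $\rho(1/s)\le1/(4Z)$. Suppose that $\|x_{k+1}\|>\kappa As+1$. Then $\|w_k\|>As\ge c_ks$. Moreover $\|w_k\|\le\|x_{k+1}\|$, because $w_k$ is the orthogonal projection of $x_{k+1}$ onto $\mathcal E$. Lemma 2.1 gives

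$$r(w_k,\xi_k,c_k)\le\|w_k\|\,\rho(1/s)\le\|x_{k+1}\|/(4Z).$$

It follows that $\|x_{k+1}\|\le\|x_k\|+c_k/(2Z)$ in this case. By induction,

$$\|x_{n+1}\|\le\kappa As+1+\Sigma/(2Z). \tag{6}$$

Comparing (5) and (6) gives $\Sigma\le2Z(\kappa As+1+A)\le12\kappa AZR(Z)$. Since $n\le\kappa^2\Sigma$, the result follows. □

For the lower bound we tilt a supporting hyperplane of $\mathcal C_1$ slightly into the cone. The iteration can then be solved exactly, whatever the cone is.

**Theorem 2.3** *If $R(D)>8\kappa^3$, then*

$$\frac{D\,R(D)}{32\kappa^3}\le N(D)\le100\,\kappa^3D\,R(D).$$

*The lower bound holds even if $\mathcal C_2$ is restricted to hyperplanes. The upper bound holds for all $D\ge2$, without the assumption on $R(D)$.*

*Proof* By Lemma 2.1(c), the assumption implies $D>32$. For $D\ge2$ and $x_0=e$, Theorem 2.2 applies with $A=2$ and $Z\le2D$. It gives the upper bound.

Put $\Delta=D/(4\kappa)$. Then $R(\Delta)\ge R(D)/(4\kappa)>2\kappa^2$. Fix $s$ with $2\kappa^2\le s<R(\Delta)$. By the definition of $R$, there are a unit vector $w\in\mathcal E$ and $\xi\in\partial\psi(w)$ with

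$$r(w,\xi,1/s)>1/\Delta. \tag{7}$$

Lemma 2.1(a) then gives $s<\kappa^2\Delta/4$. Set

$$S=\frac{s}{2\kappa^2}\in[1,\Delta/8),\qquad\epsilon=\frac1{2\kappa\Delta}<\frac1{16\kappa}.$$

Let $u,v$ be given by (2), and let $\bar u,\bar v$ be the corresponding unit vectors. They are orthogonal. Put $\mu=\langle e,\bar u\rangle$ and $h=\langle e,\bar v\rangle=1/\|v\|\in[1/\kappa,1]$. Define

$$a=\bar v-\epsilon\bar u,\qquad\mathcal C_2=a^\perp,\qquad b=\langle a,e\rangle=h-\epsilon\mu\in(0,2).$$

The point $e+(b/\epsilon)\bar u$ lies in $(\mathcal C_1+e)\cap\mathcal C_2$. Its distance from $e$ is at most $2/\epsilon=D$.

We claim that $x_k=e+\sigma_k\bar u$ with $0\le\sigma_k<b/\epsilon$. This holds for $k=1$ with $\sigma_1=0$. If it holds for $k$, then projecting onto $a^\perp$ gives

$$y_k=e+\sigma_{k+1}\bar u-\beta_k\bar v,\qquad\beta_k=\frac{b-\epsilon\sigma_k}{1+\epsilon^2},\qquad\sigma_{k+1}=\sigma_k+\epsilon\beta_k. \tag{8}$$

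Here $0<\beta_k<b$ and $\beta_k=b-\epsilon\sigma_{k+1}$. By Lemma 2.2, $x_{k+1}=e+\sigma_{k+1}\bar u$. This proves the claim, and also shows that $\sigma_{k+1}\le2\epsilon k$.

Now let $k\le S/(2\epsilon)$. Then $\sigma_{k+1}\le S$ and

$$h-\beta_k=\epsilon(\mu+\sigma_{k+1})\le2\epsilon S\le hS/\Delta<h/8.$$

Consequently $\langle v,y_k\rangle=1-\beta_k/h\le S/\Delta$ and $\beta_kh\ge1/(2\kappa^2)$. Apply (4) to (8), with $c=\beta_kh$ and with $\sigma_{k+1}w/\|u\|$ in place of $w$. Since $\|u\|\ge1$, Lemma 2.1 and (7) give

$$\lambda(y_k)\le\frac S\Delta-r\Big(Sw,\xi,\frac1{2\kappa^2}\Big)=\frac S\Delta-S\,r(w,\xi,1/s)<0.$$

Hence $N(\mathcal C_2,e)>S/(2\epsilon)=s\Delta/(2\kappa)$. Letting $s$ increase to $R(\Delta)$ gives

$$N(D)\ge\frac{\Delta R(\Delta)}{2\kappa}\ge\frac{DR(D)}{32\kappa^3}.\qquad\square$$

For $q\ge1$, Theorem 2.3 shows that

$$\rho(t)=O(t^q)\iff N(D)=O(D^{1+1/q}), \tag{9}$$

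and that $\rho(t)\asymp t^q$ implies $N(D)\asymp D^{1+1/q}$.

Call a nonzero boundary point of $\mathcal C_1$ a *corner* if it has more than one supporting hyperplane.

**Proposition 2.1** *If $\mathcal C_1$ has a corner, then $N(D)\asymp D^2$ for every shift. If $\mathcal H$ is finite dimensional and $\mathcal C_1$ has no corner, then $N(D)=o(D^2)$ for every shift.*

*Proof* By (2), a corner gives a unit vector $w$ and distinct $\eta,\eta'\in\partial\psi(w)$. We may assume $\|\eta\|\ge\|\eta'\|$. For $\xi=(3\eta+\eta')/4\in\partial\psi(w)$,

$$16\langle\eta-\xi,\xi\rangle=\|\eta-\eta'\|^2+2\big(\|\eta\|^2-\|\eta'\|^2\big)>0.$$

By (3) and Lemma 2.1(a), $\rho(t)\asymp t$.

In the second case $\nabla\psi$ is uniformly continuous near the unit sphere of $\mathcal E$. For $\|w\|=1$ and $t\le1/(2\kappa)$, convexity gives

$$r(w,\xi,t)\le t\langle\nabla\psi(w+t\xi)-\nabla\psi(w),\xi\rangle. \tag{10}$$

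Thus $\rho(t)=o(t)$ and $R(D)=o(D)$. □

### 2.4 Possible growth rates

We call $\mathcal C_1$ *circular with axis $e$* if $\mathcal C_1=\{x\mid\langle x,e\rangle\ge\|x\|\cos\varphi\}$ for some $0<\varphi<\pi/2$. This means that $\mathcal B$ is a ball of positive radius centered at the origin. Likewise, $\mathcal C_1$ is a half-space exactly when $\mathcal B$ is a point.

**Lemma 2.3** *If $\rho(\tau)=0$ for some $\tau>0$, then $\mathcal C_1$ is a half-space or is circular with axis $e$.*

*Proof* Let $w\ne0$ and $\xi\in\partial\psi(w)$. For $0\le t\le\tau\|w\|$ we have $r(w,\xi,t)=0$, which says that $\xi\in\partial\psi(w+t\xi)$.

If the ray $w+\mathbb R_+\xi$ avoids the origin, it stays at a positive distance from it. Repeating the argument then gives $\xi\in\partial\psi(w+t\xi)$ for all $t\ge0$. Letting $t\to\infty$, we obtain

$$\langle\eta,\xi\rangle\le\|\xi\|^2\qquad\forall\eta\in\mathcal B. \tag{11}$$

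If the ray meets the origin, then $-\xi$ is an outer normal to $\mathcal B$ at $\xi$. In that case $\xi$ is the point $\xi^0=\mathcal P_{\mathcal B}(0)$ of least norm.

For $z\in\mathcal E\setminus\mathcal B$, the point $\xi=\mathcal P_{\mathcal B}(z)$ belongs to $\partial\psi(z-\xi)$. So it equals $\xi^0$ or satisfies (11). Any two points $\xi,\eta\in\mathcal B$ that both satisfy (11) obey

$$\big|\,\|\xi\|^2-\|\eta\|^2\big|\le\|\xi-\eta\|^2.$$

Consider the continuous function $f(z)=\|\mathcal P_{\mathcal B}(z)\|^2$ on $\mathcal E\setminus\mathcal B$. On the open set where $f>\|\xi^0\|^2$ we get $|f(z)-f(z')|\le\|z-z'\|^2$, so $f$ is locally constant there. Each level set of $f$ above $\|\xi^0\|^2$ is therefore both open and closed. The set $\mathcal E\setminus\mathcal B$ is connected, because $\mathcal B$ is bounded and convex and $\dim\mathcal E\ge2$. Hence $f$ is a constant $\ell^2$.

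If $\ell=\|\xi^0\|$, then every point outside $\mathcal B$ projects to $\xi^0$, and $\mathcal B=\{\xi^0\}$.

If $\ell>\|\xi^0\|$, then $0\in\mathcal B$, since otherwise $f(0)=\|\xi^0\|^2$. Thus $\|z\|\ge\|\mathcal P_{\mathcal B}(z)\|=\ell$ outside $\mathcal B$, and $\mathcal B$ contains the ball of radius $\ell$. By continuity every boundary point of $\mathcal B$ in $\mathcal E$ has norm $\ell$, so $\mathcal B$ is that ball. □

Next we show that a modulus which does not vanish cannot decay faster than $t^2$. Fix $z\in\mathcal E$ and define

$$U(t)=\max_{\eta\in\mathcal B}\Big\{\langle\eta,z\rangle-\frac t2\|\eta\|^2\Big\},\qquad t\ge0.$$

For $t>0$ this is the Moreau envelope of $\psi$ at $z$, and the maximum is attained at $\xi_t=\mathcal P_{\mathcal B}(z/t)$. Put $w_t=z-t\xi_t$ and $m(t)=\frac12\|\xi_t\|^2$. The variational inequality for the projection gives $\xi_t\in\partial\psi(w_t)$.

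**Lemma 2.4** *For $0<s\le t$,*

$$0\le U(t-s)-U(t)-s\,m(t)\le r(w_t,\xi_t,s), \tag{12}$$

*with equality on the right if $s=t$. For $0<2s\le t$,*

$$s\big(m(t-s)-m(t)\big)\le r(w_t,\xi_t,2s). \tag{13}$$

*Proof* Taking $\eta=\xi_t$ in the definition of $U(t-s)$ gives the left inequality in (12). From $-\frac12\|\eta\|^2\le m(t)-\langle\eta,\xi_t\rangle$ we get

$$U(t-s)\le\psi(w_t+s\xi_t)+(t-s)m(t),$$

with equality if $s=t$. Subtracting $U(t)=\psi(w_t)+t\,m(t)$ gives the right inequality.

Two applications of the left inequality give $U(t-2s)-U(t)\ge s\,m(t-s)+s\,m(t)$. Comparing this with the right inequality for $2s$ proves (13). □

**Lemma 2.5** *For $0<\tau\le T\le1/(4\kappa)$ we have $\rho(T)\le8(T/\tau)^2\rho(\tau)$.*

*Proof* Let $\|w\|=1$ and $\xi\in\partial\psi(w)$, and take $z=w+T\xi$. Then $\xi_T=\xi$ and $w_T=w$. For $t\le T$ we have $\|w_t\|\ge1-2\kappa T\ge1/2$.

Put $n=\lceil4T/\tau\rceil$ and $s=T/n$. By Lemma 2.1, both $r(w_t,\xi_t,s)$ and $r(w_t,\xi_t,2s)$ are at most $\delta=\rho(\tau)/2$. Lemma 2.4 now gives

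$$\begin{aligned}r(w,\xi,T)&=U(0)-U(T)-T\,m(T)\\&=\sum_{j=1}^n\big[U((j-1)s)-U(js)-s\,m(js)\big]+\sum_{j=1}^ns\big[m(js)-m(ns)\big]\\&\le n\delta+\sum_{j=1}^n(n-j)\delta=\frac{n(n+1)}4\rho(\tau).\end{aligned}$$

Since $n(n+1)\le30(T/\tau)^2$, the claim follows. □

We can now prove the main result.

**Theorem 2.4** *Assume that $\mathcal C_1$ is not a half-space.*

(i) *If $\mathcal C_1$ is circular with axis $e$, then $N(D)=1$ for all $D$.*

(ii) *Otherwise $N(D)\asymp DR(D)$, and there are constants $c,C>0$ such that for all large $D$*

$$c\,D^{3/2}\le N(D)\le C\,D^2.$$

*The lower bounds in* (ii) *are attained by hyperplanes.*

*Proof* (i) Let $z\in\operatorname{int}\mathcal C_1\cap\mathcal C_2$ and $y_1=\mathcal P_{\mathcal C_2}(e)$. Theorem 2.1 gives $\langle y_1,z\rangle\ge\langle e,z\rangle>\|z\|\cos\varphi$, so $\|y_1\|>\cos\varphi$. It also gives $\langle y_1,e\rangle=\|y_1\|^2>\|y_1\|\cos\varphi$. Thus $y_1\in\operatorname{int}\mathcal C_1$.

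(ii) By Lemma 2.3, $\rho(t)>0$ for all $t>0$. Hence $R(D)\to\infty$, and Theorem 2.3 gives $N(D)\asymp DR(D)$.

Choose $D_0$ with $R(D_0)\ge4\kappa$. For $D\ge D_0$ we have $\rho(1/R(D))=1/D$ by continuity. Apply Lemma 2.5 with $T=1/R(D)$ and $\tau=1/R(\beta D)$. Together with Lemma 2.1(c), this yields

$$\sqrt{\beta/8}\;R(D)\le R(\beta D)\le\beta R(D),\qquad D\ge D_0,\quad\beta\ge1. \tag{14}$$

Taking $D=D_0$ gives both bounds. □

Call a positive function $g$ on an interval $[D_0,\infty)$, $D_0>0$, *admissible* if $g(D)/D^{3/2}$ is nondecreasing and $g(D)/D^2$ is nonincreasing. The next theorem shows that there is no further restriction on the order.

**Theorem 2.5** *In case* (ii) *of Theorem 2.4, $N\asymp g$ for an admissible function $g$. Conversely, for every admissible $g$ there are a cone in $\mathbb R^3$ and a shift with $N\asymp g$.*

*Proof* For the first claim take $g(D)=D^{3/2}\sup_{D_0\le D'\le D}R(D')/\sqrt{D'}$. The left inequality in (14) gives $g(D)\asymp DR(D)$. The right one shows that $g(D)/D^2$ is nonincreasing.

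For the converse we may rescale so that $D_0=1$ and $g(1)=1$. If $g(D)\asymp D^2$, take the orthant and use Proposition 2.1. So assume that $g(D)=o(D^2)$.

The function $Q(D)=g(D)/D$ is an increasing bijection of $[1,\infty)$. Define $\omega$ by $\omega(1/Q(D))=1/D$ on $(0,1]$, and by $\omega(t)=t^2$ for $t\ge1$. Then $\phi(t)=\omega(t)/t$ is continuous and nondecreasing, tends to $0$ at $0$, and has $\phi(t)/t$ nonincreasing. In particular $\phi$ is subadditive. Its odd extension satisfies $|\phi(s)-\phi(s')|\le2\phi(|s-s'|)$. Therefore $G(t)=\int_0^t\phi$ is an even convex $C^1$ function with

$$\tfrac12\omega(|t|)\le G(t)\le\omega(|t|),\qquad0\le G(s+t)-G(s)-tG'(s)\le2G(t). \tag{15}$$

On $\mathcal E=\mathbb R^2$ put $F(w)=G(w_1)+G(w_2)$, and let $|\cdot|$ be the norm with unit ball $\{F\le G(1)\}$. This norm is differentiable away from $0$, and on its unit sphere its gradient is parallel to $\nabla F$. On any bounded subset of $\{F\ge G(1)\}$,

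$$\frac{F(w)-G(1)}{L}\le|w|-1\le\frac{F(w)-G(1)}{G(1)} \tag{16}$$

for some constant $L$. The left inequality holds because $F$ is locally Lipschitz. The right one holds because $F$ is convex and $F(0)=0$.

Let $\mathcal C_1$ be the epigraph of $\psi(w)=|w|+w_1$, and let $e=(0,0,1)$. For $|w|=1$, let $\zeta$ be the gradient of the norm at $w$. Put $\xi=\zeta+(1,0)$, $\mu=\langle\zeta,\xi\rangle$ and $d=\xi-\mu w$. Both $\mu$ and $d$ are bounded uniformly in $w$, and $\langle\nabla F(w),d\rangle=0$. For small $t$,

$$r(w,\xi,t)=(1+t\mu)\big(|w+t'd|-1\big),\qquad t'=\frac t{1+t\mu}.$$

By (15), $0\le F(w+t'd)-G(1)\le2F(t'd)=O(\omega(t))$, where we used $\omega(\beta t)\le\beta^2\omega(t)$ for $\beta\ge1$. So (16), Lemma 2.1(b) and the equivalence of norms give $\rho(t)=O(\omega(t))$.

At $w=(0,1)$ we have $\mu=1$, $d=(1,0)$ and $F(w+t'd)-G(1)=G(t')$. Hence $\rho\asymp\omega$. Since $\rho(t)/t$ and $\omega(t)/t$ are nondecreasing, it follows that $R\asymp Q$. Theorem 2.3 gives $N\asymp g$. □

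### 2.5 Regularity of the boundary

For $0<\alpha\le1$, say that $\mathcal C_1$ is *of class $C^{1,\alpha}$* if it has no corners and its unit normal is $\alpha$-Hölder on the set of boundary points of norm one. This property does not involve the shift.

In (2), the map $w\mapsto u/\|u\|$ is bi-Lipschitz on the unit sphere of $\mathcal E$, and $\xi\mapsto v/\|v\|$ is bi-Lipschitz on $\mathcal B$. So the property is equivalent to $\partial\psi$ being single-valued and $\alpha$-Hölder on that sphere.

**Theorem 2.6**

(i) *If $\mathcal C_1$ is of class $C^{1,\alpha}$, then $N(D)=O\big(D^{1+1/(1+\alpha)}\big)$ for every shift.*

(ii) *If $N(D)=O(D^\theta)$ for some shift, where $3/2\le\theta<2$, then $\mathcal C_1$ is of class $C^{1,\,2/\theta-1}$.*

*Proof* Part (i) follows from (9) and (10).

For (ii), (9) gives $\rho(t)=O(t^q)$ with $q=1/(\theta-1)>1$. By Proposition 2.1 there are no corners. Let $z\in\mathcal E$ be a unit vector with $\partial\psi(z)=\{\xi\}$, and use the notation of Lemma 2.4. For $t\le1/(2\kappa)$ we have $\|w_t\|\ge1/2$, so (13) gives

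$$m(t/2)-m(t)\le\rho(2t)/t=O(t^{q-1}).$$

As $t\to0$ we have $\langle\xi_t,z\rangle\to\psi(z)$. Thus $\xi$ is the only weak cluster point of $\xi_t$, and $\liminf_{t\to0}m(t)\ge\frac12\|\xi\|^2$. Summing the last display over $t,t/2,t/4,\dots$ gives

$$m(t)\ge\tfrac12\|\xi\|^2-Ct^{q-1},$$

with $C$ independent of $z$. For any $\zeta\in\mathcal B$ we have $\langle\zeta,z\rangle-\frac t2\|\zeta\|^2\le U(t)\le\langle\xi,z\rangle-t\,m(t)$. Therefore

$$\|\xi\|^2-\|\zeta\|^2\le\frac2t\langle\xi-\zeta,z\rangle+2Ct^{q-1}. \tag{17}$$

Let $z'$ be another unit vector, with subgradient $\xi'\neq\xi$. Put $l=\|\xi-\xi'\|$ and $\delta=\|z-z'\|$. Averaging (17) for $z$ and for $z'$, with $\zeta=(\xi+\xi')/2$, gives

$$\frac{l^2}4\le\frac{l\delta}{2t}+2Ct^{q-1}.$$

If $l\ge8\kappa\delta$, we may take $t=4\delta/l$ and obtain $l^{q+1}=O(\delta^{q-1})$. Otherwise $l<8\kappa\delta$. In both cases $l=O\big(\delta^{(q-1)/(q+1)}\big)$, and $(q-1)/(q+1)=2/\theta-1$. □

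*Remark 2.1* Part (i) is sharp. Let $0<\alpha<1$ and $p=1+\alpha$. For $g(D)=D^{1+1/p}$, the construction in Theorem 2.5 gives $\psi(w)=\|w\|_p+w_1$. This cone is of class $C^{1,\alpha}$ and has $N(D)\asymp D^{1+1/(1+\alpha)}$. Theorem 3.2 below shows that (ii) is sharp as well.

For $\theta=3/2$ the conclusion of (ii) is $C^{1,1/3}$ regularity. The same exponent was obtained by Araújo et al. (2012) for certain other classes of functions with bounded infinity Laplacian.

## 3 LMI and $p$-norm feasibility problems

For LMIs, Ait Rami et al. (2007) allow any positive definite shift $E$. Beyond size two, no choice of $E$ improves the exponent.

**Theorem 3.1** *Let $\mathcal C_1=\mathcal S_{n_1}^+\times\dots\times\mathcal S_{n_j}^+$, and let the shift be a positive definite block diagonal matrix $E$.*

(i) *If $n_1+\dots+n_j\ge3$, then $N(D)\asymp D^2$ for every $E$. This order is attained by LMIs of the form $S>0$, $\mathbf{Tr}(AS)=0$, with a single equation.*

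(ii) *For $\mathcal C_1=\mathcal S_2^+$ we have $N(D)=1$ if $E$ is a multiple of $I$, and $N(D)\asymp D^{3/2}$ for every other $E$.*

*Proof* (i) The matrix $\mathbf{diag}(1,0,0,\dots)$ is a corner, since it is orthogonal to both $\mathbf{diag}(0,1,0,\dots)$ and $\mathbf{diag}(0,0,1,\dots)$. Apply Proposition 2.1 and Theorem 2.3.

(ii) The cone $\mathcal S_2^+=\{S\mid\mathbf{Tr}(S)\ge\|S\|\}$ is circular, its only axis is the direction of $I$, and it is of class $C^{1,1}$. Apply Theorems 2.4 and 2.6(i). □

Part (i) covers linear programming, where all blocks have size one. It also covers the cone $\mathcal S_n^+\times\mathcal S_1^+$, $n\ge2$, used in Algorithm 3.2 of Ait Rami et al. (2007).

The intermediate exponents occur for the $p$-norm cones

$$\mathcal K_p=\{(w,\tau)\in\mathbb R^n\times\mathbb R\mid\|w\|_p\le\tau\},\qquad n\ge2.$$

**Theorem 3.2** *For $\mathcal C_1=\mathcal K_p$ and $e=(0,1)$,*

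$$N(D)\asymp\begin{cases}D^{2/p},&1\le p\le4/3,\\D^{3/2},&4/3\le p<\infty,\ p\ne2,\\1,&p=2,\\D^2,&p=\infty.\end{cases}$$

*No other shift gives a smaller exponent.*

*Proof* The cones $\mathcal K_1$ and $\mathcal K_\infty$ have corners, and $\mathcal K_2$ is circular with axis $e$. In the remaining cases $\psi=\|\cdot\|_p$ is differentiable away from $0$. To find the order of $\rho$ we may normalize by $\|w\|_p=1$.

Put $a_i=|w_i|$ and $\Phi(s)=(1+s)^p-1-ps\ge0$. Since $\xi_i=\operatorname{sgn}(w_i)a_i^{p-1}$,

$$\|w+t\xi\|_p^p=1+pt\|\xi\|^2+\sum_{a_i>0}a_i^p\,\Phi(ta_i^{p-2}).$$

The right side is $1+O(t)$. Taking the $p$th root, we obtain, uniformly in $w$,

$$r(w,\xi,t)=\frac1p\sum_{a_i>0}a_i^p\,\Phi(ta_i^{p-2})+O(t^2). \tag{18}$$

For $p>2$ the sum is $O(t^2)$. For $p<2$ we have $\Phi(s)\le C\min(s^2,s^p)$, so the term with $a_i=a$ is at most

$$C\min\big(t^2a^{3p-4},\ t^pa^{p(p-1)}\big). \tag{19}$$

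If $p\ge4/3$, this is again $O(t^2)$. Then (9) and Theorem 2.4(ii) give $N(D)\asymp D^{3/2}$.

Let $1<p<4/3$. The first entry in (19) decreases in $a$ and the second increases. They agree at $a=t^{1/(2-p)}$, with common value $t^{p/(2-p)}$. At this $a$ the term in (18) equals $\Phi(1)\,t^{p/(2-p)}$, and $\Phi(1)>0$. Since $p/(2-p)<2$, we conclude that $\rho(t)\asymp t^{p/(2-p)}$ and $N(D)\asymp D^{2/p}$.

For $1<p<4/3$, the gradient of $\|\cdot\|_p$ on the unit sphere is Hölder with exponent $p-1$ and with no larger exponent. By Theorem 2.6(ii), no shift has an exponent below $2/p$. For the other values of $p$, the last claim follows from Theorem 2.4 and Proposition 2.1. □

## 4 Extensions

### 4.1 Convex feasibility problems

Ait Rami et al. (2007) reduce the search for a point of $\operatorname{int}\mathcal S_1\cap\mathcal S_2$, for closed convex sets $\mathcal S_1,\mathcal S_2$, to problem (1). They replace each set $\mathcal S$ by its conification $C(\mathcal S)$, the closed cone generated by $\mathcal S\times\{1\}$. Our lower bounds remain valid for cones of this special form.

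**Corollary 4.1** *Let $\mathcal S_1$ be a bounded closed convex set with $0$ in its interior, in a Hilbert space $\mathcal E$ of dimension at least two. Take $\mathcal C_1=C(\mathcal S_1)$ and $x_0=e=(0,1)$. If $\mathcal S_1$ is a ball centered at $0$, the algorithm stops in one cycle for every closed convex $\mathcal S_2$ that meets $\operatorname{int}\mathcal S_1$. Otherwise the worst case over the cones $\mathcal C_2=C(\mathcal S_2)$ with initial distance at most $D$ has order $DR(D)$, which is at least $D^{3/2}$. This order is attained by affine hyperplanes $\mathcal S_2$.*

*Proof* Here $\psi$ is the gauge of $\mathcal S_1$. The cone is not a half-space, and it is circular with axis $e$ exactly when $\mathcal S_1$ is a ball centered at $0$. By Theorem 2.4, only the lower bound needs an argument.

In the proof of Theorem 2.3 we now have $\mu>0$, so $\beta_k<b<h\le1$. By (8),

$$\langle y_k,e\rangle=1+\sigma_{k+1}\mu-\beta_kh>0.$$

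The point $e+(b/\epsilon)\bar u$ also has a positive last coordinate. Hence the iterates and the bound on the initial distance are unchanged if $a^\perp$ is replaced by its half $\{x\in a^\perp\mid\langle x,e\rangle\ge0\}$. This half is the conification of the affine hyperplane $\{w\mid(w,1)\in a^\perp\}$. □

### 4.2 Distant starting points

In case (ii) of Theorem 2.4, Theorem 2.2 shows that the order $DR(D)$ persists if the worst case is also taken over all $x_0$ in a fixed ball containing $e$. If $x_0$ is unrestricted, the quadratic bound is sharp for every cone, including the circular ones.

**Proposition 4.1** *For every $\mathcal C_1$, every $e$ and every $D>3$, there are a two-dimensional subspace $\mathcal L$ and a point $x_0$ such that*

$$\operatorname{dist}(x_0,(\mathcal C_1+e)\cap\mathcal L)\le D\qquad\text{and}\qquad N(\mathcal L,x_0)\ge D^2/18.$$

*Proof* A continuous convex function on a Hilbert space is differentiable on a dense set (Asplund 1968). Choose $w\ne0$ at which $\psi$ is differentiable. Define $u,v$ by (2), and put $\bar v=v/\|v\|$ and $h=\langle e,\bar v\rangle\le1$.

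Differentiability gives $\lambda(su+x)\to\langle v,x\rangle$ as $s\to\infty$, for each $x$. So the closed convex sets $\mathcal C_1+e-su$ increase with $s$, and their union lies in the half-space $\mathcal T=\{x\mid\langle\bar v,x\rangle\ge h\}$ and contains its interior. The projections onto these sets therefore converge pointwise to $\mathcal P_{\mathcal T}$.

Choose a unit vector $d\perp u$ with $\langle d,\bar v\rangle=\epsilon:=3h/D$. This is possible because $\dim\mathcal H\ge3$. Put

$$\mathcal L=\operatorname{span}(u,d),\qquad x_0=su-(h/\epsilon)d.$$

For large $s$ the point $su+(2h/\epsilon)d$ belongs to $(\mathcal C_1+e)\cap\mathcal L$. Its distance from $x_0$ is $D$.

Since $\mathcal L$ is invariant under translation by $su$, each $y_k-su$ converges, as $s\to\infty$, to the corresponding iterate $y_k'$ for the pair $\mathcal T,\mathcal L$ started at $-(h/\epsilon)d$. For this pair, each cycle multiplies $h-\langle\bar v,\cdot\rangle$ by $1-\epsilon^2$. Thus

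$$\langle\bar v,y_k'\rangle=h\big(1-2(1-\epsilon^2)^k\big)<0\qquad\text{for }k<\frac1{2\epsilon^2}.$$

For large $s$, none of these finitely many $y_k$ lies in $\mathcal C_1$. Hence $N(\mathcal L,x_0)\ge1/(2\epsilon^2)\ge D^2/18$. □

## 5 Conclusion

For the shifted cone algorithm started at the vertex, the worst case number of steps is governed by a single modulus of the cone and the shift. In dimension at least three, and apart from half-spaces, either one cycle always suffices or hyperplanes force order at least $D^{3/2}$. The first case occurs only for a circular cone shifted along its axis. In finite dimension the quadratic bound of Ait Rami, Helmke and Moore can be improved exactly for cones without corners. For LMIs of size at least three it is sharp for every shift, so a better exponent there requires a change in the iteration itself.

## References

Ait Rami, M., Helmke, U., Moore, J.B.: A finite steps algorithm for solving convex feasibility problems. J. Glob. Optim. **38**, 143–160 (2007)

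Araújo, D.J., Ricarte, G.C., Teixeira, E.V.: Optimal gradient continuity for degenerate elliptic equations. arXiv:1206.4089 (2012)

Aronsson, G.: On certain singular solutions of the partial differential equation $u_x^2u_{xx}+2u_xu_yu_{xy}+u_y^2u_{yy}=0$. Manuscripta Math. **47**, 133–151 (1984)

Asplund, E.: Fréchet differentiability of convex functions. Acta Math. **121**, 31–47 (1968)

Behling, R., Bello-Cruz, Y., Santos, L.-R.: Infeasibility and error bound imply finite convergence of alternating projections. SIAM J. Optim. **31**, 2863–2892 (2021)

Bui, H.T., Loxton, R., Moeini, A.: A note on the finite convergence of alternating projections. Oper. Res. Lett. **49**, 431–438 (2021)

Drusvyatskiy, D., Li, G., Wolkowicz, H.: A note on alternating projections for ill-posed semidefinite feasibility problems. Math. Program. **162**, 537–548 (2017)

Figiel, T.: On the moduli of convexity and smoothness. Studia Math. **56**, 121–155 (1976)

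Juutinen, P., Saksman, E.: Hamilton–Jacobi flows and characterization of solutions of Aronsson equations. Ann. Sc. Norm. Super. Pisa Cl. Sci. (5) **6**, 1–13 (2007)

Karmarkar, I., O'Carroll, L., Sidford, A.: Solving matrix games with near-optimal matvec complexity. arXiv:2601.02347 (2026)

Kornowski, G., Shamir, O.: The oracle complexity of simplex-based matrix games. arXiv:2412.06990 (2024)

Lindenstrauss, J.: On the modulus of smoothness and divergent series in Banach spaces. Michigan Math. J. **10**, 241–252 (1963)

Luner, A., Grimmer, B.: Performance estimation for smooth and strongly convex sets. arXiv:2410.14811 (2024)

Moreau, J.-J.: Proximité et dualité dans un espace hilbertien. Bull. Soc. Math. France **93**, 273–299 (1965)

Nordlander, G.: The modulus of convexity in normed linear spaces. Ark. Mat. **4**, 15–17 (1960)

Novikoff, A.B.J.: On convergence proofs on perceptrons. In: Proceedings of the Symposium on the Mathematical Theory of Automata, vol. 12, pp. 615–622 (1962)

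Ochiai, H., Sekiguchi, Y., Waki, H.: Exact convergence rates of alternating projections for nontransversal intersections. arXiv:2108.06026 (2021)

Orsi, R., Ait Rami, M., Moore, J.B.: A finite step projective algorithm for solving linear matrix inequalities. In: Proceedings of the 42nd Conference on Decision and Control, pp. 4979–4984 (2003)

Renegar, J.: "Efficient" subgradient methods for general convex optimization. SIAM J. Optim. **26**, 2649–2676 (2016)

Soheili, N., Peña, J.: A smooth perceptron algorithm. SIAM J. Optim. **22**, 728–735 (2012)
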